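\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf Prescribed null controls in the linear approximation of quasi-linear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

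\begin{document}
\maketitle

\begin{abstract}
\noindent
For small data, a quasi-linear parabolic equation and its linearization are known to admit \emph{some} pair of null controls that differ by a quadratic error. We ask whether the linear control can be prescribed, and show that the answer depends on the space dimension.

In dimension one it can. For $C^2$ nonlinearities, small data, and a control region that is a finite union of intervals, every small $L^p$ null control ($p>4$) of either equation lies within a quadratic error of a null control of the other.

In every dimension $n\ge2$ there are counterexamples. Consider the nonlinearity $|y|^q$ in the unit ball ($q>2$ not an even integer), or $y^2$ in a half-ball, with controls acting in a small ball about the centre. We construct linear null controls $v$, of any finite smoothness, such that $\e v$ is at distance at least $\e|\ln\e|^{-M}$ from all null controls of the nonlinear equation as $\e\to0$. An upper bound of the same form shows that this rate is optimal up to the value of $M$.

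Both results rest on the exponential decay that every null trajectory has at the terminal time outside the control region.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, null controllability, linearization stability, limiting Carleman weight

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59

\section{Introduction}

Fix $T>0$, $n\in\mathbb N$, a bounded domain $\Omega\subset\R^n$ of class $C^4$, and a non-empty open set $\omega\subset\Omega$ with characteristic function $\chi_\omega$. Write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. We compare the quasi-linear system
\begin{equation}\label{nl}
\left\{\begin{array}{ll}
y_t-\sum\limits_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}+f(y,\nabla y)=\chi_\omega u&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{array}\right.
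\end{equation}
with its linearization at zero, in which $\tilde a^{ij}=a^{ij}(0,{\bf0})$:
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
w_t-\sum\limits_{i,j=1}^n\tilde a^{ij}w_{x_ix_j}=\chi_\omega v&\text{in }Q,\\
w=0&\text{on }\Sigma,\\
w(\cdot,0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Our standing assumption is the following.
\begin{itemize}
\item[\bf(H)] The functions $a^{ij}=a^{ji}$ and $f$ belong to $C^2(\R^{1+n})$, the matrix $(a^{ij})$ is uniformly positive definite, $f(0,{\bf0})=0$ and $\nabla f(0,{\bf0})={\bf0}$.
\end{itemize}

Local null controllability of quasi-linear parabolic equations is well established; see \cite{LZ,FLTM} and their references. Kumar, Liu and Zhang \cite[Theorem 1.1]{KLZ} recently compared the two control problems. For $C^3$ nonlinearities and small $y_0$, they constructed null controls $u^*$ for \eqref{nl} and $v^*$ for \eqref{lin} with $|u^*-v^*|\le C|y_0|^2$ in H\"older norms. This extends an earlier semi-linear estimate of order $3/2$, which is discussed there. In that theorem, both controls are produced by the proof. A user of the linear model, however, first selects a control by some criterion, such as minimal norm, and then needs to know how much it must be corrected. This suggests the question studied here:
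\begin{quote}
\emph{Is every small null control of \eqref{lin} within a quadratic error of a null control of \eqref{nl}?}
\end{quote}
It is a quantitative form of linearization stability in the sense of Fischer and Marsden \cite{FM}. The implicit function theorem does not directly answer it, because the range of $v\mapsto w(\cdot,T)$ is dense and not closed.

We now fix some notation. Let $\max\{4,n+2\}<p<\infty$, and set
$$
\cW=\big\{y\in W^{2,1}_p(Q)\ \big|\ y=0\text{ on }\Sigma\big\},\qquad \cY=W^{2-2/p,p}(\Omega)\cap H^1_0(\Omega).
$$
Then $\cW$ embeds in $C^{1,0}(\overline Q)$ and in $C([0,T];\cY)$. Controls belong to $L^p(Q_\omega)$ and are extended by zero. Their norm is written $|\cdot|_p$, and $\dist$ refers to this norm. For $y_0\in\cY$, let $\cU(y_0)$ be the set of controls for which \eqref{nl} has a solution in $\cW$ that vanishes at time $T$. Let $\cV(y_0)$ be the corresponding set for \eqref{lin}. Such solutions are called null trajectories. The letters $c$ and $C$ denote generic positive constants, and $B_r=\{|x|<r\}$.

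A weak form of the approximation always holds.

\begin{proposition}\label{p1}
Assume {\bf(H)}, and let $y_0\in\cY$ and $v\in\cV(y_0)$. Then $\dist(\e v,\cU(\e y_0))=o(\e)$ as $\e\to0^+$. If also $v_t\in L^p(Q_\omega)$, then for small $\e$,
$$
\dist\big(\e v,\cU(\e y_0)\big)\le C\e|\ln\e|^{-1/p},
$$
where $C$ may depend on $y_0$ and $v$.
\end{proposition}

Our first main result answers the question in dimension one, in both directions.

\begin{theorem}\label{t1}
Assume {\bf(H)}. Let $n=1$, and let $\omega$ be a finite union of intervals. Then there are $\rho_1,C>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $v\in\cV(y_0)$ and $|y_0|_\cY+|v|_p\le\rho_1$, then there is $u\in\cU(y_0)$ such that the controls and their states satisfy
$$|u-v|_p+|y-w|_\cW\le C\big(|y_0|_\cY+|v|_p\big)^2.$$
\item[\rm(ii)] If $u\in\cU(y_0)$ and $|y_0|_\cY+|u|_p\le\rho_1$, then there is $v\in\cV(y_0)$ such that
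$$|u-v|_p+|y-w|_\cW\le C\big(|y_0|_\cY+|u|_p\big)^2.$$
\end{itemize}
\end{theorem}

The second main result shows that, in higher dimensions, Proposition \ref{p1} cannot be improved to any power $\e^\theta$ with $\theta>1$. We take $a^{ij}=\delta_{ij}$ and one of the following two cases:
\begin{itemize}
\item[\bf(A)] $\Omega=B_1$ and $f=|y|^q$, where $q>2$ is not an even integer;
\item[\bf(B)] $\Omega=B_1\cap\{x_1>0\}$ and $f=y^2$; here we put $q=2$.
\end{itemize}
The half-ball is not of class $C^4$, but odd reflection reduces its linear theory to that of the ball. In particular, Proposition \ref{p1} holds in case {\bf(B)} with the same proof.

\begin{theorem}\label{t2}
Let $n\ge2$, $m\in\mathbb N$ and $y_0\in\cY$, and assume {\bf(A)} or {\bf(B)}.
\begin{itemize}
\item[\rm(i)] Let $\omega=\Omega\cap B_r$ with $0<r\le\frac14e^{-2\sqrt q-1}$. Then there are $v\in\cV(y_0)\cap C^m(\overline Q)$ and $M>0$ such that, for all small $\e>0$,
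$$
\e|\ln\e|^{-M}\le\dist\big(\e v,\cU(\e y_0)\big)\le C\e|\ln\e|^{-1/p}.
$$
\item[\rm(ii)] For each $\theta>1$ there is $r=r(q,\theta)>0$ with the following property. If $\Omega\cap B_{r'}\subset\omega\subset B_r$ for some $r'>0$, then there is $v\in\cV(y_0)\cap C^m(\overline Q)$, vanishing for $|x|\ge r'$, such that
$\dist(\e v,\cU(\e y_0))\ge\e^\theta$ for all small $\e>0$.
\end{itemize}
\end{theorem}

In \cite{KLZ} the force is $\xi_0u$, where $\xi_0\in C_0^\infty(\omega)$ equals $1$ on a smaller open set $\omega_0$. Theorem \ref{t1} concerns the sharp cutoff $\chi_\omega$, but part (ii) of Theorem \ref{t2} covers that setting as well: take case {\bf(A)} with $q=5$, and $B_{r'}\subset\omega_0$. Hence the control $v^*$ of \cite{KLZ} cannot be prescribed in general, even if the exponent $2$ is lowered to any $\theta>1$. Remark \ref{rq} gives a variant in which the nonlinearity is in the principal part.

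Theorem \ref{t1} also compares the optimal null controls.

\begin{corollary}\label{c1}
Under the assumptions of Theorem \ref{t1}, let $y_0$ be small in $\cY$, and let $\bar v$ be the element of minimal norm in $\cV(y_0)$. Then
$$
\Big|\inf_{u\in\cU(y_0)}|u|_p-|\bar v|_p\Big|\le C|y_0|_\cY^2,
$$
and every $\bar u$ attaining the infimum satisfies $|\bar u-\bar v|_p\le C|y_0|_\cY^{1+1/p}$.
\end{corollary}

Liu, Wang and Zhang \cite{LWZ} obtained higher-order estimates between optimal controls, in any dimension, when the terminal state is constrained to an $L^2$-ball whose radius is comparable to the data. Corollary \ref{c1} treats the exact constraint $y(\cdot,T)=0$.

The usual constructions of nonlinear null controls, by Carleman weights \cite{FI} or by the source term method \cite{LTT}, work with trajectories that decay like $e^{-C/(T-t)}$ throughout $\Omega$. An arbitrary null trajectory does not do so near $\omega$. One can avoid such weights by working in the reachable space, as in \cite{LR,ELT,ET}, but those results concern semi-linear equations with analytic nonlinearities. To our knowledge, the question above has not been treated before. Our proofs use two mechanisms.

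\smallskip
\emph{Automatic decay.} On an uncontrolled interval $(-L,L)$, every null trajectory decays essentially like $e^{-E}$, where $E=(L^2-x^2)/(4(T-t))$. Conversely, a source decaying somewhat faster than $e^{-E}$ can be compensated by the control. Quadratic terms double the rate of decay, and this gives Theorem \ref{t1}. The weight $e^{E}$ is due to Dard\'e and Ervedoza \cite{DE}, following \cite{EZ}; they proved an $L^2$ observability estimate with it and showed that states generated by such sources are reachable. We need both the decay and the compensation in maximal $L^p$ regularity, with a gain of a power of $T-t$, because $E$ vanishes on $\partial\omega$. We obtain them from the Appell transform (compare \cite{EKPV}) and a Green function of Faddeev type (compare \cite{ABF}).

\smallskip
\emph{Transfer to modes that the control barely sees.} In the ball, a null trajectory may decay at a rate that stays bounded as $\omega$ shrinks. The nonlinearity transfers it to whispering gallery modes of degree $k$, whose size on $\omega$ is at most $(2r)^k$, and cancelling this transfer is too expensive. Laurent and L\'eautaud \cite{LL} used modes of this kind to bound the cost of fast linear controls from below. A radial version of the decay estimate then gives the logarithmic rate.

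\smallskip
Section \ref{s2} contains preliminaries and the proof of Proposition \ref{p1}. Section \ref{s3} establishes the weighted estimates. Theorem \ref{t1} and Corollary \ref{c1} are proved in Section \ref{s4}, and Theorem \ref{t2} in Section \ref{s5}.

\section{The time-splitting method for a prescribed control}\label{s2}

Let $\cP=\partial_t-\sum\tilde a^{ij}\partial_{x_i}\partial_{x_j}$, and write the equation in \eqref{nl} as $\cP y=N(y)+\chi_\omega u$. Put
$$\la y\ra_1=|y|+|\nabla y|,\qquad \la y\ra_2=\la y\ra_1+|\nabla^2y|.$$
By {\bf(H)}, $N(0)=0$, and wherever $\la y\ra_1,\la\tilde y\ra_1\le1$,
\begin{equation}\label{N}
|N(y)-N(\tilde y)|\le C\big(\la y\ra_1+\la\tilde y\ra_1\big)\la y-\tilde y\ra_2+C\la y-\tilde y\ra_1\big(\la y\ra_2+\la\tilde y\ra_2\big).
\end{equation}
We use freely the global and local $L^p$ estimates for linear parabolic equations \cite{LSU}. The next two lemmas are standard; for the first, compare \cite[Propositions 2.1 and 2.2]{LWZ}.

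\begin{lemma}\label{wp}
There is $\rho_0>0$ such that, if $d=|y_0|_\cY+|u|_p\le\rho_0$, then \eqref{nl} has a unique solution $y\in\cW$. Moreover, $|y|_\cW\le Cd$ and $|y-w|_\cW\le Cd^2$, where $w$ solves \eqref{lin} with $v=u$.
\end{lemma}

\begin{proof}
By \eqref{N} and the $L^p$ estimate, the contraction principle gives the estimates, and a solution that is unique in a small ball of $\cW$. For any solution $y\in\cW$, the continuous function $\mathfrak n(t)=|N(y)|_{L^p(\Omega\times(0,t))}$ vanishes at $0$. It satisfies $\mathfrak n\le C(d+\mathfrak n)^2$ as long as it is small. Hence $\mathfrak n(T)\le Cd^2$, and $y$ lies in that ball.
\end{proof}

Extending controls by zero, we may use Lemma \ref{wp} on shorter time intervals with the same constants.

\begin{lemma}\label{nc}
For $h\in(0,T]$ there is a linear map $\Lambda_h:L^2(\Omega)\to C_0^\infty(\omega\times(0,h))$ such that $v=\Lambda_hy_0$ steers \eqref{lin} to zero at time $h$, and $|\Lambda_hy_0|_{L^\infty}\le e^{C/h}|y_0|_{L^2(\Omega)}$.
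\end{lemma}

\begin{proof}
Take a ball $\omega'$ with closure in $\omega$, and let $\bar w$ be the uncontrolled solution. Let $\hat w$ equal $\bar w$ up to time $h/4$, be driven to zero at time $3h/4$ by the control in $\omega'$ of minimal $L^2$ norm, and vanish afterwards. This control is linear in $y_0$, and its norm is at most $e^{C/h}|y_0|_{L^2(\Omega)}$ by \cite{FI,FZ}.

Choose $\chi_1\in C_0^\infty(\omega)$ equal to $1$ near $\overline{\omega'}$. Choose a smooth $\chi_2(t)$ equal to $1$ for $t\le h/4$ and to $0$ for $t\ge3h/4$, with $|\chi_2'|\le C/h$. Then $w=(1-\chi_1)\hat w+\chi_1\chi_2\bar w$ satisfies
$$\cP w=\chi_1\chi_2'\bar w-[\cP,\chi_1](\hat w-\chi_2\bar w).$$
By interior regularity, the right-hand side has the required properties.
\end{proof}

The following proof adapts the time splitting of \cite{KLZ} to a last interval of shrinking length. Its first step is a standard time iteration; see \cite{LTT,Mb}.

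\begin{proof}[Proof of Proposition \ref{p1}]
{\bf Step 1.} We claim that, for some $C_*$, any state of $\cY$-norm $\varrho\le e^{-C_*/h}$ can be steered to zero by \eqref{nl} in time $h\in(0,T]$, with a control of norm at most $e^{C_*/h}\varrho$.

Split $(0,h)$ into consecutive intervals of lengths $h_j=\frac h3(\frac23)^j$, $j\ge0$. On the $j$-th interval apply $\Lambda_{h_j}$ to the current state, whose $\cY$-norm we call $\varrho_j$. By Lemmas \ref{wp} and \ref{nc} there is $C_1$ such that, as long as $e^{C_1/h_j}\varrho_j\le\rho_0$, the control and the solution on this interval have norms at most $e^{C_1/h_j}\varrho_j$, and $\varrho_{j+1}\le e^{2C_1/h_j}\varrho_j^2$. Thus $\sigma_j=e^{4C_1/h_j}\varrho_j$ satisfies $\sigma_{j+1}\le\sigma_j^2$. If $\sigma_0\le\min\{\frac12,\rho_0\}$, then $\sum_j\sigma_j\le2\sigma_0$, and the claim follows by concatenation.

\smallskip
{\bf Step 2.} Extend $v$ and its state $w$ by zero for $t>T$. For $0<h<T/2$, the control
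$$v_h=v(\cdot,\cdot+h)+\Lambda_{T/2}\big(y_0-w(\cdot,h)\big)$$
steers \eqref{lin} from $y_0$ to zero at time $T-h$, and vanishes afterwards. Since $|y_0-w(\cdot,h)|_{L^2(\Omega)}\le Ch^{1-1/p}$, we have $|v_h-v|_p\to0$ as $h\to0$. If $v_t\in L^p(Q_\omega)$, then $|v_h-v|_p\le Ch^{1/p}$.

Take $h=2C_*/|\ln\e|$, and apply $\e v_h$ to \eqref{nl} with the datum $\e y_0$. By Lemma \ref{wp}, $|y(\cdot,T-h)|_\cY\le C\e^2$. Step 1 removes this state during $(T-h,T)$ at a cost of at most $C\e^{3/2}$. Therefore $\dist(\e v,\cU(\e y_0))\le\e|v_h-v|_p+C\e^{3/2}$.
\end{proof}

\section{Weighted estimates for the one-dimensional heat equation}\label{s3}

From now on $\tau=T-t$. In this section functions depend on $(x,\tau)$, and $\cP=-\partial_\tau-\partial_x^2$. Fix $L>0$, and set
$$
I=(-L,L),\qquad Q_I=I\times(0,T),\qquad E=\frac{L^2-x^2}{4\tau},\qquad D=\frac{\big||x|-L\big|}{\tau}.
$$
Since $|E|\ge LD/4$, we have
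\begin{equation}\label{DE}
1+D\le Ce^{E/4}\quad\text{for }x\in I,\qquad (1+D)e^E\le C\quad\text{for }x\notin I.
\end{equation}
Let $\cF$ be the space of functions on $Q_I$ with finite norm $|F|_\cF=|\tau^{-1/8}e^{3E/2}F|_{L^p(Q_I)}$, and put
$$
[y]=\big|\tau^{-1/4}e^{3E/4}\la y\ra_1\big|_{L^\infty(Q_I)}+\big|\tau^{1/8}e^{3E/4}\la y\ra_2\big|_{L^p(Q_I)}.
$$
The aim of this section is the following result, in which no boundary condition is imposed.

\begin{proposition}\label{key}
\begin{itemize}
\item[\rm(a)] If $y\in W^{2,1}_p(Q_I)$ vanishes at $\tau=0$ and $\cP y\in\cF$, then
$$[y]\le C\big(|y|_{W^{2,1}_p(Q_I)}+|\cP y|_\cF\big).$$
\item[\rm(b)] There is a bounded linear map $\cR_I:\cF\to W^{2,1}_p(Q_I)$ such that $\cP\cR_IF=F$ in $Q_I$ and $\cR_IF=0$ at $\tau=0$. It preserves oddness in $x$.
\end{itemize}
\end{proposition}

We use the Appell transform
$$
X=x/\tau,\qquad S=1/\tau,\qquad(\cA y)(X,S)=\tau^{1/2}e^{E}y(x,\tau).
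$$
Put $P=\partial_S-\partial_X^2-L^2/4$ and $\mathsf D=S\partial_X+X/2$. These two operators commute, and direct computation gives
\begin{equation}\label{app}
P\cA y=\tau^{5/2}e^E\,\cP y,\qquad\cA(y_x)=\mathsf D\cA y,\qquad dXdS=\tau^{-3}dxd\tau.
\end{equation}
Also $D=\big||X|-LS\big|$, and this formula extends $D$ to a Lipschitz function on $\R^2$. A fundamental solution of $P$ is
$$
\mathsf K(X,S)=\left\{\begin{array}{ll}
\displaystyle\frac1{2\pi}\int_{|\xi|>L/2}e^{iX\xi-(\xi^2-L^2/4)S}d\xi,&S>0,\\[4mm]
\displaystyle-\frac1{2\pi}\int_{|\xi|<L/2}e^{iX\xi-(\xi^2-L^2/4)S}d\xi,&S<0.
\end{array}\right.
$$
It is real, even in $X$, and satisfies $|\mathsf K(X,S)|\le C\mathsf k(S)$, where $\mathsf k(S)=\min\{|S|^{-1/2},|S|^{-1}\}$. Write $\la S\ra=1+|S|$.

\begin{lemma}\label{green}
Let $\beta<\beta'$, $\beta<1-1/p$ and $\beta'>-1/p$. If $G\in L^p(\R^2)$ has compact support and $\Phi=\mathsf K*G$, then
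$$
\sum_{i=0}^2\Big|\frac{\la S\ra^\beta\partial_X^i\Phi}{1+D}\Big|_{L^p(\R^2)}+\sum_{i=0}^1\Big|\frac{\la S\ra^\beta\partial_X^i\Phi}{1+D}\Big|_{L^\infty(\R^2)}\le C\big|\la S\ra^{\beta'}(1+D)G\big|_{L^p(\R^2)},
$$
where $C$ is independent of the support of $G$.
\end{lemma}

\begin{proof}
Set $g(S)=|(1+D)G(\cdot,S)|_{L^p(\R)}$. The function $(1+D)^{-1}$ is bounded in $L^p(dX)$ and in $L^{p/(p-1)}(dX)$, uniformly in $S$. Hence
$$|(1+D)^{-1}\Phi(\cdot,S)|_{L^p(\R)}\le C(\mathsf k*g)(S).$$
The kernel $\la S\ra^\beta\mathsf k(S-S')\la S'\ra^{-\beta'}$ is at most a constant times
$$
\left\{\begin{array}{ll}
\la S\ra^{\beta-1}\la S'\ra^{-\beta}&\text{if }\la S\ra>2\la S'\ra,\\
\la S\ra^{\beta'}\la S'\ra^{-1-\beta'}&\text{if }\la S'\ra>2\la S\ra,\\
\la S-S'\ra^{\beta-\beta'}\mathsf k(S-S')&\text{otherwise}.
\end{array}\right.
$$
The first two pieces are bounded on $L^p(\R)$ by Hardy's inequalities, and the third is an integrable convolution kernel. This proves the $L^p$ bound for $i=0$.

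Next, $P\Phi=G$, and both weights vary by a bounded factor on squares of fixed size. The interior $W^{2,1}_p$ estimate on unit squares gives the other $L^p$ bounds. The Sobolev embedding on these squares gives the $L^\infty$ bounds, since $p>3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
{\bf Step 1.} Let $H\in L^p$ have compact support in $\{|x|\le2L,\ 0<\tau<2T\}$, and put $G=\tau^{5/2}e^EH$. For $j=0,1,2$, define $Y_j$ by $\cA Y_j=\mathsf K*\mathsf D^jG$. By \eqref{app}, $\cP Y_j=\partial_x^jH$. If $H=\cP y$ with $y$ compactly supported in $\{\tau>0\}$, then $Y_j=\partial_x^jy$.

We have $\mathsf D^jG=\sum_{i\le j}\partial_X^i(b_iG)$, with $|b_i|\le CS^j$ on the support of $G$. Apply Lemma \ref{green} to each $b_iG$ and return to the variables $(x,\tau)$. With norms taken over $\R\times(0,2T)$, the quantities
$$
\Big|\frac{\tau^{1/2-3/p-\beta}e^EY_j}{1+D}\Big|_{L^p}\quad(j\le2)\qquad\text{and}\qquad\Big|\frac{\tau^{1/2-\beta}e^EY_j}{1+D}\Big|_{L^\infty}\quad(j\le1)
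$$
are at most $C|\tau^{5/2-3/p-j-\beta'}(1+D)e^EH|_{L^p}$. Because $p>4$, the three pairs
$$
(\beta,\beta')=\big(\tfrac34,\tfrac32-\tfrac3p\big),\quad\big(\tfrac38-\tfrac3p,\tfrac12-\tfrac3p\big),\quad\big(\tfrac12-\tfrac3p,\tfrac58-\tfrac3p\big)
$$
are admissible. Together with \eqref{DE}, they give respectively
\begin{align}
\big|\tau^{-1/4}e^{3E/4}(|Y_0|+|Y_1|)\big|_{L^\infty(Q_I)}&\le C|(1+D)e^EH|_{L^p},\label{e1}\\
\big|\tau^{1/8}e^{3E/4}Y_2\big|_{L^p(Q_I)}&\le C|(1+D)e^EH|_{L^p},\label{e2}\\
|Y_2|_{L^p(Q_I)}&\le C|\tau^{-1/8}(1+D)e^EH|_{L^p}.\label{e3}
\end{align}

{\bf Step 2.} We prove (a). Extend $y$ by zero for $\tau<0$, and by reflections and cutoffs across $x=\pm L$ and $\tau=T$. This gives a function in $W^{2,1}_p(\R^2)$, of comparable norm, supported in $\{|x|\le2L,\ 0\le\tau\le3T/2\}$. For $0<h<T/2$, put $y_h(x,\tau)=y(x,\tau-h)$.

The weight $(1+D)e^E$ is bounded where $x\notin I$ or $\tau\ge T$. For $x\in I$ and $\tau>h$, it is at most $Ce^{3E(x,\tau-h)/2}$. Hence
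$$|(1+D)e^E\cP y_h|_{L^p}\le C\big(|y|_{W^{2,1}_p(Q_I)}+|\cP y|_\cF\big),$$
uniformly in $h$. Apply \eqref{e1} and \eqref{e2} with $H=\cP y_h$, and let $h\to0$ using Fatou's lemma.

\smallskip
{\bf Step 3.} We prove (b). By density, it suffices to consider $F\in C_0^\infty(Q_I)$. Let $Y=Y_2$ correspond to $H=F$. Then $\cA Y$ is smooth and bounded, so $Y\to0$ as $\tau\to0$, locally uniformly in $I$. Define
$$y(x,\tau)=-\int_0^\tau(Y+F)(x,\sigma)\,d\sigma,\qquad x\in I.$$
Since $Y_{xx}+F_{xx}=-Y_\tau$, we have $y_{xx}=Y$ in $Q_I$. Thus $\cP y=F$, and $y=0$ at $\tau=0$. By \eqref{DE} and \eqref{e3}, $|y|_{W^{2,1}_p(Q_I)}\le C|F|_\cF$. The map $F\mapsto y$ is linear and commutes with $x\mapsto-x$.
\end{proof}

\section{Quadratic approximation in dimension one}\label{s4}

\begin{proof}[Proof of Theorem \ref{t1}]
{\bf Step 1.} After rescaling $x$, we may assume $\tilde a^{11}=1$. The set $U=\Omega\setminus\overline\omega$ is a finite union of intervals with disjoint closures. A component with no endpoint on $\partial\Omega$ is identified with an interval $(-L,L)$. Any other component is identified with $(0,L)$, where $0$ is the endpoint on $\partial\Omega$, and functions on it are extended oddly. Summing over the components defines $\cF$ and $[\,\cdot\,]$ on $U\times(0,T)$.

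Consider the Banach space
$$
\cX=\big\{y\in\cW\ \big|\ y(\cdot,T)=0,\ \cP y|_{U\times(0,T)}\in\cF\big\},\qquad|y|_\cX=|y|_\cW+|\cP y|_\cF.
$$
By Proposition \ref{key}(a), $[y]\le C|y|_\cX$. The product of the two weights in $[\,\cdot\,]$ is the weight of $\cF$. Therefore \eqref{N} yields
\begin{equation}\label{NF}
|N(y)-N(\tilde y)|_\cF+|N(y)-N(\tilde y)|_{L^p(Q)}\le C\big(|y|_\cX+|\tilde y|_\cX\big)|y-\tilde y|_\cX
\end{equation}
for all $y,\tilde y\in\cX$ that are small in $\cW$.

Given $F\in\cF$, apply Proposition \ref{key}(b) on each component of $U$, and extend the result into $\omega$ by reflection in $x$ and a cutoff. This gives $\tilde y\in\cX$. Subtract from it the solution of \eqref{lin} with datum $\tilde y|_{t=0}$ and control $\Lambda_T(\tilde y|_{t=0})$. We obtain a bounded linear map $\cR:\cF\to\cX$ such that
\begin{equation}\label{R}
\cP\cR F=F\ \text{ in }U\times(0,T),\qquad\cR F|_{t=0}=0.
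\end{equation}

{\bf Step 2.} We prove (i). Let $d=|y_0|_\cY+|v|_p$. Since $\cP w=0$ in $U\times(0,T)$, we have $w\in\cX$ and $|w|_\cX=|w|_\cW\le Cd$. By \eqref{NF}, for small $d$ the map $y\mapsto w+\cR N(y)$ is a contraction on the ball of radius $2|w|_\cX$ in $\cX$. Its fixed point satisfies $|y-w|_\cX\le Cd^2$, $y(\cdot,0)=y_0$ and $y(\cdot,T)=0$.

By \eqref{R}, $u=\cP y-N(y)$ vanishes in $U\times(0,T)$. Hence $u\in\cU(y_0)$. Finally, $u-v=\cP(y-w)-N(y)$ has norm at most $Cd^2$.

\smallskip
{\bf Step 3.} We prove (ii). Now let $d=|y_0|_\cY+|u|_p$, so that $|y|_\cW\le Cd$ by Lemma \ref{wp}. We first have to show that $y\in\cX$.

Extend $y$ by zero for $t>T$, and put $y^h(x,t)=y(x,t+h)$ for $0<h\le T$. This function vanishes near $t=T$, so it belongs to $\cX$. Moreover, $|y^h|_\cW\le Cd$, and $\cP y^h=N(y^h)$ in $U\times(0,T)$. The function $\mathfrak n(h)=|N(y^h)|_\cF$ is continuous on $(0,T]$ and vanishes at $h=T$. By \eqref{NF},
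$$\mathfrak n(h)\le C\big(d+\mathfrak n(h)\big)^2.$$
For small $d$, continuity forces $\mathfrak n(h)\le Cd^2$ for every $h$. By monotone convergence as $h\to0$, we get $|N(y)|_\cF\le Cd^2$.

Set $w=y-\cR N(y)$ and $v=\cP w$. By \eqref{R}, $v\in\cV(y_0)$, and the estimates follow as in Step 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $d=|y_0|_\cY$. The set $\cV(y_0)$ is a closed affine subspace of $L^p(Q_\omega)$, so $\bar v$ exists and is unique. By Lemma \ref{nc}, $|\bar v|_p\le Cd$. Part (i) of Theorem \ref{t1} shows that the infimum is at most $|\bar v|_p+Cd^2$. Part (ii), applied to a minimizing sequence, shows that it is at least $|\bar v|_p-Cd^2$.

For a minimizer $\bar u$, part (ii) gives $v\in\cV(y_0)$ with $|v-\bar u|_p\le Cd^2$. In particular, $|v|_p\le|\bar v|_p+Cd^2$. Since $(v+\bar v)/2\in\cV(y_0)$, Clarkson's inequality yields
$$\Big|\frac{v-\bar v}2\Big|_p^p\le\frac{|v|_p^p+|\bar v|_p^p}2-|\bar v|_p^p\le Cd^{p+1}.\qedhere$$
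\end{proof}

\section{Logarithmic approximation in higher dimensions}\label{s5}

In case {\bf(B)}, we extend data, controls and states oddly in $x_1$, and add to $\omega$ its mirror image. Both cases then take place in $Q=B_1\times(0,T)$, with the equation
$$
y_t-\Delta y+g(y)=\chi_\omega u,\qquad g(y)=b(x)|y|^q.
$$
Here $b=1$ in case {\bf(A)}, and $b=\operatorname{sgn}x_1$ in case {\bf(B)}. We assume that $B_{r'}\subset\omega\subset B_r$ up to a null set, with $r\le\frac14e^{-2\sqrt q-1}$. In part (i) of the theorem, $r'=r$. Set
$$
\rho=|x|,\quad\vartheta=\frac x{|x|},\quad s=1-\rho,\quad L=1-r',\quad E=\frac{L^2-s^2}{4\tau},\quad Q_*=\{r'<\rho<1\}\times(0,T).
$$
Thus $E>0$ exactly where $\rho>r'$. Recall that, for $Z=\rho^{(n-1)/2}z$,
\begin{equation}\label{polar}
\rho^{\frac{n-1}2}(z_t-\Delta z)=\mathcal LZ+\frac{(n-1)(n-3)}{4\rho^2}Z,\qquad\mathcal L=-\partial_\tau-\partial_s^2-\frac{\Delta_\vartheta}{(1-s)^2}.
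\end{equation}

We begin with the decay estimate, which holds uniformly over the angular frequencies.

\begin{lemma}\label{dec}
Let $z\in W^{2,1}_2(Q)$ vanish on $\Sigma$ and at $t=T$, and let $|z_t-\Delta z|\le|z|+|F|$ in $Q_*$. Then
$$|e^Ez|_{L^2(Q_*)}\le C\big(|e^EF|_{L^2(Q_*)}+|z|_{W^{2,1}_2(Q)}\big).$$
\end{lemma}

\begin{proof}
First let $Z\in W^{2,1}_2$ have compact support in $\{0\le s<1,\ \tau>0\}\times\mathbb S^{n-1}$ and vanish at $s=0$. Let $\Psi=\cA Z$ be its Appell transform in $(s,\tau)$. By \eqref{app},
$$G:=\tau^{5/2}e^E\mathcal LZ=\Psi_S-\Psi_{XX}-\frac{L^2}4\Psi-\frac{\Delta_\vartheta\Psi}{(S-X)^2}.$$
Multiply by $\Psi_S$ and integrate over $\{0<X<S\}\times\mathbb S^{n-1}$. This gives
$$\int G\Psi_S=\int\Psi_S^2+\int\frac{|\nabla_\vartheta\Psi|^2}{(S-X)^3}\ge\int\Psi_S^2.$$
By Hardy's inequality, $|\Psi/S|_{L^2}\le2|\Psi_S|_{L^2}\le2|G|_{L^2}$. With respect to $ds\,d\vartheta\,d\tau$, this reads
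\begin{equation}\label{carl}
|e^EZ|_{L^2}\le2|\tau e^E\mathcal LZ|_{L^2}.
\end{equation}

Now put $Z_0=\rho^{(n-1)/2}\chi_1(\rho)\chi_2(\tau)z$, extended by zero for $\tau<0$. Here $\chi_1$ and $\chi_2$ are smooth cutoffs with values in $[0,1]$. We take $\chi_1=1$ for $\rho\ge r'$ and $\chi_1=0$ for $\rho\le r'/2$, and $\chi_2=1$ for $\tau\le\tau_0/2$ and $\chi_2=0$ for $\tau\ge\tau_0$. By \eqref{polar},
$$|\mathcal LZ_0|\le C_0|Z_0|+\chi_{Q_*}|F|+F_1,$$
where $C_0$ depends only on $n$ and $r'$. The function $F_1$ is supported in $\{\rho\le r'\}\cup\{\tau\ge\tau_0/2\}$, where $E$ is bounded above, and $|F_1|_{L^2}\le C|z|_{W^{2,1}_2(Q)}$.

Choose $\tau_0<T$ with $8C_0\tau_0\le1$, and apply \eqref{carl} to $Z_0(s,\vartheta,\tau-h)$ for $0<h<\tau_0$. The term containing $C_0$ is absorbed. The other terms are bounded uniformly in $h$, since $\max\{E,0\}$ is nonincreasing in $\tau$. Letting $h\to0$ proves the estimate on $\{\tau\le\tau_0/2\}$. On the rest of $Q_*$ the weight is bounded.
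\end{proof}

Next we construct a null trajectory that attains this rate up to a power of $\tau$. It is modelled on the kernel used in \cite{EZ}.

\begin{lemma}\label{traj}
There is $v\in\cV(y_0)\cap C^m(\overline Q)$, vanishing for $\rho\ge r'$ and odd in $x_1$ in case {\bf(B)}, whose state $w$ has the following properties.
\begin{itemize}
\item[\rm(a)] $|w|\le Cse^{-E}$ in $Q_*$.
\item[\rm(b)] $w=W(s,\tau)\vartheta_1$ in $Q_*\cap\{\tau<T/2\}$, and there is $M_1>0$ such that
$$
\int_0^{T/2}|W(s,\tau)|^qe^{-\lambda\tau}d\tau\ge\lambda^{-M_1}s^qe^{-\sqrt{q\lambda(L^2-s^2)}}
$$
for all large $\lambda$, uniformly in $0\le s\le1-2r$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $l=m+3$ and $\zeta=L-is$, where $|s|\le L$. Define
$$H(s,\tau)=\operatorname{Im}\frac1{(l-1)!}\int_0^\tau(\tau-\sigma)^{l-1}\sigma^{-1/2}e^{-\zeta^2/(4\sigma)}d\sigma.$$
For $|s|<L$, the function $\sigma^{-1/2}e^{-\zeta^2/(4\sigma)}$ is annihilated by $\partial_\sigma+\partial_s^2$ and is flat at $\sigma=0$. Hence $H_\tau+H_{ss}=0$. For real $\zeta>0$, substitute $1/\sigma=1/\tau+4\xi/\zeta^2$ in the integral, and then continue analytically in $\zeta$. This gives
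\begin{gather*}
H=\tau^{2l-1/2}e^{-E}\operatorname{Im}\big(A(s,\tau)e^{iLs/(2\tau)}\big),\\
A(s,\tau)=\frac{(4/\zeta^2)^l}{(l-1)!}\int_0^\infty\xi^{l-1}\Big(1+\frac{4\tau\xi}{\zeta^2}\Big)^{-l-1/2}e^{-\xi}d\xi.
\end{gather*}
Since $\operatorname{Re}\zeta^2\ge0$, the function $A$ is smooth on $[-L,L]\times[0,T]$. Moreover, $A(s,0)\ne0$ and $A(-s,\tau)=\overline{A(s,\tau)}$. Consequently $H$ is odd in $s$, belongs to $C^{m+2}([-L,L]\times[0,T])$, vanishes at $\tau=0$, and satisfies $|H|\le C|s|e^{-E}$. For small $\tau$ we can write
\begin{equation}\label{phase}
H=\tau^{2l-1/2}e^{-E}|A|\sin\Big(\frac{Ls}{2\tau}+\alpha(s,\tau)\Big),
\end{equation}
where $|A|\ge c$ and $\alpha$ is smooth and odd in $s$.

\smallskip
{\bf Step 2.} Let $V(s)=(n^2-1)/(4(1-s)^2)$. We use the classical transformation operator for $-\partial_s^2+V$; see \cite[Chapter 1]{Ma}. Its kernel is the smooth solution $K$, on $0\le s'\le s\le L$, of the Goursat problem
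$$K_{ss}-K_{s's'}=V(s)K,\qquad K(s,0)=0,\qquad K(s,s)=\frac12\int_0^sV.$$
Two integrations by parts show that
$$Z(s,\tau)=H(s,\tau)+\int_0^sK(s,s')H(s',\tau)\,ds'$$
solves $-Z_\tau-Z_{ss}+VZ=0$. Put $W=\rho^{-(n-1)/2}Z$. By \eqref{polar} and $\Delta_\vartheta\vartheta_1=-(n-1)\vartheta_1$, the function $W\vartheta_1$ solves the heat equation in $Q_*$ and vanishes on $\Sigma$.

We have $|K(s,s')|\le Cs'$, and
$$\int_0^ss'e^{-(s^2-s'^2)/(4\tau)}ds'\le\min\{2\tau,s^2/2\}\le s\sqrt\tau.$$
It follows that
\begin{equation}\label{err}
|Z-H|\le Cs\sqrt\tau\,\tau^{2l-1/2}e^{-E}.
\end{equation}

Extend $W$ to $\rho<r'$ by a reflection of order $m+2$ in $\rho$, cut off near the origin. Then $w^*=W\vartheta_1\in C^{m+2}(\overline Q)$ is a null trajectory of \eqref{lin}, and its control is of class $C^m$ and vanishes for $\rho\ge r'$. To obtain $w$, add to $w^*$ the solution with datum $y_1=y_0-w^*|_{t=0}$ and control $\Lambda_{T/2}y_1$, taking $B_{r'}$ as the control region in Lemma \ref{nc}. In case {\bf(B)}, use the odd part of this control. The added term lies in $\cW$ and vanishes for $\tau\le T/2$. This proves (a) and the first assertion of (b).

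\smallskip
{\bf Step 3.} For $0\le s\le1-2r$, the number $a=q(L^2-s^2)/4$ lies between two positive constants. Put $S_*=\sqrt{\lambda/a}$, and consider only $S=1/\tau\in[S_*,S_*+1]$. On this interval,
$$qE+\lambda\tau=aS+\lambda/S\le2\sqrt{a\lambda}+a.$$
Since $|\alpha_\tau|\le Cs$, the $S$-derivative of the phase in \eqref{phase} lies in $[Ls/4,Ls]$ for large $\lambda$. Hence the sine has norm at least $cs$ in $L^q(S_*,S_*+1)$. By \eqref{err}, replacing $H$ by $Z$ changes this norm by $O(s\lambda^{-1/4})$. The integral in (b) is therefore at least $cs^qS_*^{-q(2l-1/2)-2}e^{-2\sqrt{a\lambda}}$, which proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We use the control $v$ of Lemma \ref{traj}. The upper bound in (i) follows from Proposition \ref{p1}. Below, constants are independent of $\e$, $u$ and $k$.

\smallskip
{\bf Step 1. The test functions.} Let $k$ be a large integer, even in case {\bf(A)} and odd in case {\bf(B)}. Put $\nu=k+n/2-1$, let $j$ be the first positive zero of the Bessel function $J_\nu$, and set
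$$
\lambda=j^2,\qquad R(\rho)=\rho^{1-n/2}J_\nu(j\rho),\qquad\varphi=e^{-\lambda\tau}R(\rho)\operatorname{Re}(\vartheta_1+i\vartheta_2)^k.
$$
Then $\varphi_t+\Delta\varphi=0$ in $Q$, and $\varphi=0$ on $\Sigma$. We use the following classical facts \cite{W}, where $\xi\ge0$ and the limits are as $\nu\to\infty$:
$$
j>\nu,\qquad\frac j\nu\to1,\qquad|J_\nu(\xi)|\le\frac{(\xi/2)^\nu}{\Gamma(\nu+1)},\qquad|J_\nu'|\le1,\qquad\nu^{1/3}J_\nu(\nu)\to c>0.
$$
The first three give, for large $k$,
\begin{equation}\label{Rb}
k^2\le\lambda\le4k^2,\qquad0<R(\rho)\le(2\rho)^k\quad(0<\rho<1).
\end{equation}
Let $\delta=J_\nu(\nu)/2$. Since $|J_\nu'|\le1$, we have $R\ge\delta$ and $s\ge2\delta/j$ whenever $\nu-\delta\le j\rho\le\nu$. Hence, for large $k$,
\begin{equation}\label{Mk}
\mathfrak M_k:=\int_{2r}^1s^qe^{-\sqrt{q\lambda(L^2-s^2)}}R(\rho)\rho^{n-1}d\rho\ge e^{-\frac32\sqrt q\,k}.
\end{equation}

We also need the angular coefficient
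$$\gamma_k=\int_{\mathbb S^{n-1}}b\,|\vartheta_1|^q\operatorname{Re}(\vartheta_1+i\vartheta_2)^kd\vartheta.$$
By the choice of the parity of $k$,
$$\gamma_k=\frac1\pi\int_{\mathbb S^{n-1}}(\vartheta_1^2+\vartheta_2^2)^{\frac{q+k}2}d\vartheta\int_{-\pi/2}^{\pi/2}\cos^q\xi\,\cos k\xi\,d\xi.$$
The first integral is at least $ck^{1-n/2}$. By Cauchy's beta integral and the reflection formula, the second equals
$$2^{-q}\,\Gamma(q+1)\,\sin\frac{\pi(k-q)}2\;\frac{\Gamma((k-q)/2)}{\Gamma(1+(k+q)/2)}.$$
In both cases, the modulus of the sine is a positive constant. Therefore
\begin{equation}\label{gk}
|\gamma_k|\ge ck^{-q-n/2}.
\end{equation}

{\bf Step 2. A necessary condition.} Let $u\in\cU(\e y_0)$ have the state $y$. We may assume $|u-\e v|_p\le\e$. Put
$$z=y-\e w,\qquad\eta=|u-\e v|_p+\e^q\le2\e.$$
By Lemma \ref{wp}, $|y|_\cW\le C\e$. The function $z$ vanishes at $t=0$ and at $t=T$, and
$$z_t-\Delta z=\chi_\omega(u-\e v)-g(y).$$
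Consequently $|z|_\cW\le C\eta$, and
\begin{equation}\label{dual}
\int_Qg(y)\varphi\,dxdt=\int_{Q_\omega}(u-\e v)\varphi\,dxdt.
\end{equation}

Let $Q'=\{2r<\rho<1,\ 0<\tau<T/2\}$. By \eqref{Rb}, $|\varphi|\le(4r)^k$ outside $Q'$ when $k$ is large. Thus \eqref{dual} gives $|\int_{Q'}g(y)\varphi|\le C\e(4r)^k$. On the other hand,
$$\int_{Q'}g(\e w)\varphi\,dxdt=\e^q\gamma_k\int_{2r}^1\int_0^{T/2}|W|^qe^{-\lambda\tau}R(\rho)\rho^{n-1}d\tau d\rho,$$
and the last integrand is nonnegative. By Lemma \ref{traj}(b) and \eqref{gk}, there is $M_2>0$ such that
\begin{equation}\label{main}
\e^qk^{-M_2}\mathfrak M_k\le C\e(4r)^k+\int_{Q'}|g(y)-g(\e w)|\,|\varphi|\,dxdt.
\end{equation}

{\bf Step 3. Proof of (ii).} Fix $\theta'$ with $1<\theta'<\min\{\theta,2\}$, and put $\kappa=2\sqrt q+1$. Choose $r$ so that
$$4r=e^{-2\sqrt q-q\kappa/(\theta'-1)}.$$
Take $k$ of the required parity within distance $1$ of $(\theta'-1)|\ln\e|/\kappa$. Then $(4r)^k\le C\e^qe^{-2\sqrt qk}$.

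By \eqref{Mk}, the left-hand side of \eqref{main} is at least $\e^qe^{-2\sqrt qk}$. By \eqref{Rb}, the last integral in \eqref{main} is at most $C2^k\e^{q-1}\eta$. For small $\e$ we conclude that
$$\eta\ge c\e e^{-\kappa k}\ge c\e^{\theta'}.$$
Since $\theta'<\min\{\theta,q\}$, this gives $|u-\e v|_p\ge\e^\theta$.

\smallskip
{\bf Step 4. Proof of (i).} Now $r'=r$, so no control acts in $Q_*$. For small $\e$ we have there
$$|z_t-\Delta z|=|y|^q\le|z|+C\e^q|w|\le|z|+C\e^qe^{-E}.$$
Lemma \ref{dec} gives $|e^Ez|_{L^2(Q_*)}\le C\eta$.

For $(x,t)\in Q'$, consider the backward parabolic cylinder of radius $c\tau$ with vertex $(x,t)$, intersected with $Q$. If $c$ is small, it lies in $Q_*$, and the oscillation of $E$ on it is bounded. The local estimates up to the lateral boundary therefore yield
$$|\nabla z(x,t)|\le C\eta\tau^{-n/2-2}e^{-E}.$$
We integrate along the radius from $\partial B_1$, noting that $e^{-E}$ increases with $s$. This gives $|z|\le C\eta s\tau^{-n/2-2}e^{-E}$ in $Q'$. Together with Lemma \ref{traj}(a) and $\eta\le2\e$, it implies
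$$|g(y)-g(\e w)|\le C\eta\e^{q-1}s^q\tau^{-M_3}e^{-qE}\quad\text{in }Q',\qquad M_3=q(n/2+2).$$

With $a=q(L^2-s^2)/4$ as before, the substitution $\tau=\sigma\sqrt{a/\lambda}$ shows that, for $a\lambda\ge1$,
$$
\int_0^\infty\tau^{-M_3}e^{-a/\tau-\lambda\tau}d\tau\le\Big(\frac\lambda a\Big)^{\frac{M_3-1}2}e^{-2\sqrt{a\lambda}}\int_0^\infty\sigma^{-M_3}e^{2-\sigma-1/\sigma}d\sigma.
$$
Hence the last integral in \eqref{main} is at most $C\eta\e^{q-1}k^{M_3}\mathfrak M_k$. The same factor $\mathfrak M_k$ now appears on both sides of \eqref{main}. By \eqref{Mk} and the assumption on $r$, we have $(4r)^k\le e^{-k}\mathfrak M_k$. Dividing \eqref{main} by $\e^{q-1}\mathfrak M_k$, we find
$$\e k^{-M_2}\le C\e^{2-q}e^{-k}+Ck^{M_3}\eta.$$
Take $k$ of the required parity within distance $1$ of $q|\ln\e|$. The first term on the right is then $O(\e^2)$. Thus $\eta\ge c\e|\ln\e|^{-M_2-M_3}$, and (i) follows with $M=M_2+M_3+1$.
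\end{proof}

\begin{remark}\label{rq}
Part {\rm(ii)} also holds for $f=0$ and a conductivity that equals $(1+q|y|^{q-2}y)\delta_{ij}$ near $y=0$, with $q>3$, in the geometry of case {\bf(A)}. In the geometry of case {\bf(B)}, it holds for the conductivity $(1+2y)\delta_{ij}$ near $y=0$. Indeed, for small solutions the equation becomes $y_t-\Delta y-\Delta g(y)=\chi_\omega u$, and $|\Delta g(y)|_{L^p(Q)}\le C\e^q$. The left-hand side of \eqref{dual} is multiplied by $\lambda\ge1$, so Steps 2 and 3 are unchanged.
\end{remark}

\begin{remark}
The proof needs \eqref{gk}, which comes from the finite smoothness of $|y|^q$ in case {\bf(A)} and from the flat part of the boundary in case {\bf(B)}. We do not know whether the quadratic estimate can fail for a prescribed control when $\Omega$, $a^{ij}$ and $f$ are all of class $C^\infty$. We also do not determine the exact power of the logarithm in Theorem \ref{t2}{\rm(i)}.
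\end{remark}

\end{document}
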